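# A short proof of the correctness of infeasibility guided divide and conquer for resource allocation with nested bound constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Nip, and He gave an algorithm for allocating an integer resource among $n$ activities at minimum separable convex cost, subject to lower and upper bounds on the partial sums of the allocation. It solves the problem without these bounds, fixes a most violated bound at equality, and recurses on the two resulting pieces. We give a short, self-contained proof of their main theorem: on every feasible instance with integer data, the algorithm returns an optimal solution. The proof takes a constrained optimum and clips its partial sums to a band around those of the relaxed optimum, with the largest violation as the radius. One application of the definition of convexity shows that the clipped solution is still optimal. No multipliers, continuous relaxation, or sequence of exchanges is needed, and lower and upper bounds are treated together.

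*Key words:* resource allocation; nested constraints; divide and conquer; discrete convexity; proximity

## 1. Introduction

Resource allocation models with bounds on cumulative consumption arise in production planning, vessel speed optimization, and battery scheduling (Vidal et al. 2018, van der Klauw et al. 2017). We consider the version with an indivisible resource. Write $[i:j]$ for the set of integers $k$ with $i\le k\le j$. The model, known as DRAP-NC, is

$$
\begin{aligned}
\min_x\quad & \sum_{i=1}^n f_i(x_i) && &&\text{(1a)}\\
\text{s.t.}\quad & \sum_{i=1}^n x_i=B, && &&\text{(1b)}\\
& a_i\le \sum_{k=1}^i x_k\le b_i, && \forall i\in[1:n-1], &&\text{(1c)}\\
& x_i\in[0:d_i], && \forall i\in[1:n], &&\text{(1d)}
\end{aligned}
$$

where $B$, $a_i$, $b_i$, and $d_i$ are integers and each $f_i$ is convex on $[0,d_i]$. Deleting the nested constraints (1c) leaves the simple resource allocation problem DRAP.

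Wu et al. (2021) proposed a divide-and-conquer algorithm for DRAP-NC, called DCA. Their main result is that DCA solves every feasible instance exactly. The difficulty is to show that a bound most violated by an optimal solution of DRAP is tight in some optimal solution of DRAP-NC.

Their proof of this fact interpolates the costs by piecewise linear functions. It passes to a continuous problem through a theorem of Vidal et al. (2018) and applies the Karush-Kuhn-Tucker (KKT) conditions with subdifferentials. It then chooses an extremal optimal solution, locates tight constraints on both sides of the violated one, and finds two activities between which a unit can be moved to reach a contradiction.

In this paper we replace all of these steps by one explicit formula for the required optimal solution. Our contributions are as follows.

1. We prove the correctness of DCA under the assumptions of Wu et al. (2021), using only the definition of convexity.
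2. The same argument gives a slightly stronger statement. If a feasible instance has a relaxed optimum with largest violation $v$, then it has an optimal solution whose partial sums are all within $v$ of the relaxed ones. This single solution makes every most violated bound tight.

Section 2 discusses related work and the origin of the ideas we use. Section 3 states the algorithm and reduces its correctness to the proximity statement, which is proved in Section 4. Section 5 concludes.

## 2. Literature review

Splitting at the largest violation was used for continuous problems before DCA. Norstad et al. (2011) applied it to vessel speed optimization with one fuel function common to all legs, and Hvattum et al. (2013) proved that method exact. Van der Klauw et al. (2017) used it for the continuous relaxation of (1). According to Wu et al. (2021), their proof rests on the KKT conditions of the original and relaxed problems. For the integer model, the proof of Wu et al. is the only earlier one we know.

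Other algorithms decompose the problem differently. The method of Fujishige (1980) and Groenevelt (1991) for polymatroid constraints also solves a relaxation and then splits, but along a general subset of the activities rather than at one nested constraint. The algorithm of Vidal et al. (2018) and, for quadratic costs, that of Schoot Uiterkamp et al. (2020) use monotonicity of optimal solutions to replace nested constraints by bounds on single variables.

The clipping inequality at the center of our proof, inequality (6) below, is known in other settings. A sum of convex functions of differences of variables is a standard example of an $L^\natural$-convex function, and the one-sided form of (6) is the translation submodularity of such functions (Fujishige and Murota 2000, Murota 2003). The two-sided form appears in the theory of nonlinear Dirichlet forms of Cipriani and Grillo (2003); see inequality (7) in Theorem 1.3 of Brigati and Hartarsky (2022). Comparing two optimal solutions through an inequality of this kind is also a standard technique of discrete convex analysis. What we add is the observation that clipping the partial sums at exactly the largest violation proves the correctness of DCA. We derive the inequality directly, so none of these results is assumed.

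## 3. The infeasibility guided divide-and-conquer algorithm

We make the following assumptions.

1. The numbers $B$, $a_i$, $b_i$, and $d_i$ are integers.
2. Each $f_i:[0,d_i]\to\mathbb R$ is convex. It need not be differentiable or strictly convex.
3. Problem (1) is feasible.

Set $a_0=b_0=0$ and $a_n=b_n=B$. A subproblem is given by indices $1\le s\le e\le n$ for which $a_{s-1}=b_{s-1}$ and $a_e=b_e$. For a vector $x=(x_s,\dots,x_e)$, we write $f(x)=\sum_{i=s}^e f_i(x_i)$ and denote its partial sums by the corresponding capital letter:

$$
X_i=a_{s-1}+\sum_{k=s}^i x_k,\qquad i\in[s-1:e].
$$

The problem DRAP-NC$(s,e)$ is

$$
\begin{aligned}
\min_x\quad & f(x) && &&\text{(2a)}\\
\text{s.t.}\quad & X_e=b_e, && &&\text{(2b)}\\
& a_i\le X_i\le b_i, && \forall i\in[s-1:e], &&\text{(2c)}\\
& x_i\in[0:d_i], && \forall i\in[s:e], &&\text{(2d)}
\end{aligned}
$$

and DRAP$(s,e)$ is the same problem without (2c). Thus (1) is DRAP-NC$(1,n)$. Both feasible sets are finite, so both problems have optimal solutions whenever DRAP-NC$(s,e)$ is feasible.

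The *largest violation* of a feasible solution $y$ of DRAP$(s,e)$ is the integer

$$
v=\max_{i\in[s-1:e]}\ \max\{a_i-Y_i,\ Y_i-b_i\}. \tag{3}
$$

The indices $s-1$ and $e$ contribute $0$ to this maximum. Hence $v\ge0$, with equality exactly when $y$ satisfies (2c).

**Algorithm 1** DCA$(s,e)$ (Wu et al. 2021)

1. If $s=e$, return $x_s=a_s-a_{s-1}$.
2. Compute an optimal solution $y$ of DRAP$(s,e)$ and its largest violation $v$.
3. If $v=0$, return $y$.
4. Choose an index $K$ attaining the maximum in (3).
5. If $Y_K>b_K$, set $a_K\leftarrow b_K$. Otherwise set $b_K\leftarrow a_K$.
6. Return the concatenation of DCA$(s,K)$ and DCA$(K+1,e)$.

Wu et al. carry out Step 2 by the algorithm of Hochbaum (1994) and take the largest eligible $K$ in Step 4. We allow any exact method in Step 2 and any eligible $K$. The main result is their Theorem 1.

**Theorem 1.** *Under Assumptions 1–3, DCA$(1,n)$ terminates and returns a global optimal solution of DRAP-NC.*

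It follows from the next statement, whose last sentence contains their Theorem 2.

**Theorem 2.** *Under Assumptions 1 and 2, suppose that DRAP-NC$(s,e)$ is feasible. Let $y$ be an optimal solution of DRAP$(s,e)$, with largest violation $v$. Then DRAP-NC$(s,e)$ has an optimal solution $z$ such that*

$$
|Z_i-Y_i|\le v\qquad\text{for all } i\in[s-1:e].
$$

*In particular, $Z_K=b_K$ whenever $Y_K-b_K=v$, and $Z_K=a_K$ whenever $a_K-Y_K=v$.*

We prove Theorem 2 in Section 4 and first deduce Theorem 1 from it.

*Proof of Theorem 1.* We show by induction on $e-s$ that DCA$(s,e)$ solves every feasible instance of DRAP-NC$(s,e)$. Step 1 returns the only feasible solution. Step 3 returns a feasible solution that is optimal for a relaxation.

Otherwise $v>0$, so $s\le K<e$. By Theorem 2, the restriction imposed in Step 5 retains an optimal solution. With $X_K$ fixed, the feasible set is the Cartesian product of those of DRAP-NC$(s,K)$ and DRAP-NC$(K+1,e)$, and the cost is the sum of their costs. Both subproblems are therefore feasible. The recursive calls solve them by induction, and the concatenation of their solutions is optimal. $\square$

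## 4. Proof of Theorem 2

Let $x$ be any optimal solution of DRAP-NC$(s,e)$. We move each partial sum $X_i$ to the nearest point of the interval $[Y_i-v,\,Y_i+v]$. That is, with $\phi(t)=\max\{-v,\min\{t,v\}\}$, we define the integers

$$
Z_i=Y_i+\phi(X_i-Y_i)=\max\{Y_i-v,\ \min\{X_i,\ Y_i+v\}\},\qquad i\in[s-1:e]. \tag{4}
$$

Clearly $|Z_i-Y_i|\le v$. By (2c) and (3), both $X_i$ and $Y_i-v$ are at most $b_i$, and both $X_i$ and $Y_i+v$ are at least $a_i$. Hence $a_i\le Z_i\le b_i$. In particular $Z_{s-1}=a_{s-1}$ and $Z_e=b_e$. So the $Z_i$ are the partial sums of the integer vector $z$ given by $z_i=Z_i-Z_{i-1}$, and $z$ satisfies (2b) and (2c). The integer vector $w=x+y-z$ satisfies (2b) as well, since $x$, $y$, and $z$ do.

Because $\phi$ is nondecreasing and 1-Lipschitz, for each $i\in[s:e]$ there is a $\theta_i\in[0,1]$ with

$$
z_i-y_i=\phi(X_i-Y_i)-\phi(X_{i-1}-Y_{i-1})=\theta_i(x_i-y_i).
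$$

Equivalently,

$$
z_i=\theta_ix_i+(1-\theta_i)y_i,\qquad w_i=(1-\theta_i)x_i+\theta_iy_i. \tag{5}
$$

Thus $z_i$ and $w_i$ lie in $[0,d_i]$, so $z$ is feasible for DRAP-NC$(s,e)$ and $w$ is feasible for DRAP$(s,e)$. Applying the convexity of $f_i$ to (5) and summing over $i$ gives

$$
f(z)+f(w)\le f(x)+f(y). \tag{6}
$$

The optimality of $y$ gives $f(w)\ge f(y)$. Therefore $f(z)\le f(x)$, and $z$ is optimal.

Finally, if $Y_K-b_K=v$, then $b_K=Y_K-v\le Z_K\le b_K$. If $a_K-Y_K=v$, then $a_K\le Z_K\le Y_K+v=a_K$. $\square$

## 5. Conclusions

The correctness of DCA comes down to the clipping formula (4) and the convexity inequality (6). The argument has two further consequences.

First, one solution $z$ serves all indices attaining the maximum in (3), whether the violated bound is a lower or an upper one. The algorithm may therefore split at all of these indices at once.

Second, we used integrality only to ensure that optimal solutions exist and that $z$ and $w$ are integer vectors. Suppose instead that the data and variables are real and that each $f_i$ is convex and continuous on $[0,d_i]$. Optimal solutions then exist by compactness, and both proofs hold with the word "integer" deleted. The same argument thus shows that the continuous version of the algorithm is correct on feasible instances, provided Step 2 is solved exactly.

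## References

Brigati G, Hartarsky I (2022) The normal contraction property for non-bilinear Dirichlet forms. arXiv:2205.02928.

Cipriani F, Grillo G (2003) Nonlinear Markov semigroups, nonlinear Dirichlet forms and applications to minimal surfaces. *Journal für die reine und angewandte Mathematik* 562:201–235.

Fujishige S (1980) Lexicographically optimal base of a polymatroid with respect to a weight vector. *Mathematics of Operations Research* 5(2):186–196.

Fujishige S, Murota K (2000) Notes on L-/M-convex functions and the separation theorems. *Mathematical Programming* 88:129–146.

Groenevelt H (1991) Two algorithms for maximizing a separable concave function over a polymatroid feasible region. *European Journal of Operational Research* 54(2):227–236.

Hochbaum DS (1994) Lower and upper bounds for the allocation problem and other nonlinear optimization problems. *Mathematics of Operations Research* 19(2):390–409.

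Hvattum LM, Norstad I, Fagerholt K, Laporte G (2013) Analysis of an exact algorithm for the vessel speed optimization problem. *Networks* 62(2):132–135.

Murota K (2003) *Discrete Convex Analysis* (SIAM).

Norstad I, Fagerholt K, Laporte G (2011) Tramp ship routing and scheduling with speed optimization. *Transportation Research Part C* 19(5):853–865.

Schoot Uiterkamp MHH, Hurink JL, Gerards MET (2020) A fast algorithm for quadratic resource allocation problems with nested constraints. arXiv:2009.03880.

van der Klauw T, Gerards MET, Hurink JL (2017) Resource allocation problems in decentralized energy management. *OR Spectrum* 39(3):749–773.

Vidal T, Gribel D, Jaillet P (2018) Separable convex optimization with nested lower and upper constraints. *INFORMS Journal on Optimization* 1(1):71–90.

Wu Z, Nip K, He Q (2021) A new combinatorial algorithm for separable convex resource allocation with nested bound constraints. *INFORMS Journal on Computing* 33(3):1197–1212.
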